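# Finding a Stable Data Exchange without Finding the Best Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the computation of stable data exchanges when the most accurate firms take the whole market. Tang, Song, Ray Chaudhury and Mehta proved that such a *fully rational* market always has a core-stable exchange. Their exchange is built around the coalition that can secure the largest share per member. They showed that finding this coalition is APX-hard, even when accuracy is degree in an undirected graph. We ask: *can a stable exchange be found without finding that coalition?*

We show that it can. For every symmetric linear market, which includes all of their hard instances, an exactly core-stable exchange can be computed in strongly polynomial time. In the same markets, the share of the best coalition is NP-hard to approximate within any constant, and the stability of a given exchange is coNP-hard to verify. For arbitrary linear predictors, we compute a 2-core-stable exchange in polynomial time. Beyond linear predictors, finding a stable exchange is NP-hard, already when accuracy in a graph market is capped. Both algorithms rest on a weighted majority game that is hidden in every linear market at each level of accuracy.

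## 1 Introduction

Firms that serve the same customers gain from one another's data and lose from one another's accuracy. Tang, Song, Ray Chaudhury and Mehta [15] model this as a coalitional game. Firms give each other fractions of their datasets, customers respond to the resulting accuracies, and a group that breaks away expects all remaining firms to pool their data against it. In a *fully rational* market, the most accurate firms divide the customers equally. The main theorem of [15] says that such a market always has an exchange that no coalition blocks.

**Stability and the Best Coalition.** The proof in [15] selects a coalition that can guarantee the highest share to each of its members. The selection problem, Program (2) of that paper, is shown there to be APX-hard when the firms are vertices of an undirected graph and accuracy counts the data received from neighbors. The paper then turns to a peeling heuristic, which does not always return a stable exchange.

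This hardness concerns one particular stable exchange, but it seems to constrain all of them. In any stable exchange, each winner must receive at least the share that the best coalition could pay. An algorithm therefore has to meet exactly a bound that it cannot compute. On the other hand, the winners need not be able to capture the market by themselves. They only need to be indispensable to every group that can. This leads to our question:

> *Can we efficiently find a set of winners that every successful deviation needs, and that is small enough that no deviation can pay its members more?*

### 1.1 Our Contributions

In a *linear market*, firm $i$ has accuracy $\sum_j a_{ij}x_{ij}$, where $x_{ij}$ is the fraction of firm $j$'s data that it receives. The market is *symmetric* if $a_{ij}=a_{ji}$, as when the value of data depends on the overlap between two firms' tasks. The graph markets of [15] are the case in which $(a_{ij})$ is an adjacency matrix.

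**Our Findings: Stability Is Easier than Optimization.**

- **Symmetric linear markets.** An exactly core-stable exchange can be found in strongly polynomial time (Theorem 1). The algorithm allows arbitrary weights and arbitrary ties.

- **General linear markets.** Without symmetry, a 2-core-stable exchange can be found in polynomial time (Theorem 2). No coalition can more than double the share of each of its members.

- **Hardness.** In symmetric linear markets, the value of Program (2) is NP-hard to approximate within any constant, and verifying stability is coNP-hard. Thus neither algorithm could be obtained by approximating the best coalition. Finding a stable exchange is NP-hard for capped graph predictors. For Leontief predictors with overlapping groups, it is NP-hard even up to any constant factor (Theorem 3).

**The Main Idea.** Fix a target accuracy $d$. A deviating coalition must lift its members to $d$ and hold the outsiders to $d$. For linear predictors, a weighted sum of these requirements is an affine function of the coalition, and it changes sign under complementation. With suitable weights it is also monotone, so it defines a weighted majority game. Any strict majority of this game intersects every coalition that can deviate at accuracy $d$.

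The difficulty is that one small set must work for every $d$. In a symmetric market, we balance the weights so that a smallest deviating coalition has the same margin at every $d$. One greedy choice then handles all accuracies up to a threshold, and a counting argument handles the rest.

### 1.2 Further Related Work

**Data exchange.** The closest work is [15], from which we take the model, the notion of a coalition candidate, and the use of peeling. We know of no earlier polynomial-time guarantee of exact or constant-factor stability for its fully rational linear markets.

Other work on computing stable exchanges concerns models without competition for market share. Akrami et al. [3] prove that fair and core-stable exchanges exist. Akrami and Ray Chaudhury [2] give an approximation scheme for cross-monotone shares and prove PPAD-hardness for complementary data. Song et al. [14] prove PPAD-hardness when sharing is costly. For competing firms with smooth market shares, Colin-Mourre et al. [8] study Pareto optimality and strategyproofness.

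**Coalition formation.** The incentive to win with few partners also drives models of ruling coalitions [1]. There, a weighted majority rule is part of the model, whereas we derive one from the predictors. A gap between finding and verifying core outcomes is known for friend-oriented hedonic games [7, 10].

**Graph algorithms.** The *layers* used below are the $k$-cores of Seidman [13], in the generalized form of [5]. We rename them to avoid confusion with the core of the game. Deleting vertices to destroy a $k$-core has been studied through bicriteria approximation [9] and parameterized complexity [12]. Those problems have a prescribed degree threshold, while our threshold depends on the coalition. Section 4 adapts the primal–dual method of Bar-Yehuda and Even [4] and the knapsack scaling of Ibarra and Kim [11].

## 2 Preliminaries

Let $N$ be a set of $n$ firms. An exchange is a matrix $\mathbf x\in[0,1]^{N\times N}$ whose row $\mathbf x_i$ is the bundle received by firm $i$. The accuracy $P_i(\mathbf x_i)$ is continuous and nondecreasing. We assume throughout that
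$$P_i(\mathbf 0)=0<P_i(\mathbf 1).$$
The *winners* of an exchange are the firms of maximum accuracy. If $W$ is the set of winners, its members have utility $1/|W|$ and all other firms have utility $0$.

In a *deviation* by a nonempty set $S$, the members of $S$ choose an exchange among themselves. The firms in $N\setminus S$ share everything with each other, and no data passes between the two sides.

**Definition 1 ($\beta$-core stability [15]).** Let $\beta\ge1$. A set $S$ *$\beta$-blocks* $\mathbf x$ if some deviation by $S$ gives every member strictly more than $\beta$ times its utility under $\mathbf x$. An exchange is *$\beta$-core-stable* if no set $\beta$-blocks it, and *core-stable* if this holds for $\beta=1$.

Write $p_i(U)=P_i(\mathbf 1_U)$ for the accuracy of firm $i$ when it holds exactly the data of $U$. The *level* of a nonempty set $U$ is
$$m(U)=\min_{i\in U}p_i(U).$$
For a vector $v$ indexed by firms, $v(U)$ denotes the sum of its entries over $U$.

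**Definition 2 (Candidates and transversals).** A nonempty set $S$ is a *candidate* if $p_j(N\setminus S)\le m(S)$ for all $j\notin S$. For a candidate $S$, put
$$S^+=S\cup\{j\notin S: p_j(N\setminus S)=m(S)\}.$$
Let $k^*$ be the minimum of $|S^+|$ over all candidates. A *transversal* is a set of firms that intersects every candidate.

The set $N$ is a candidate, so $k^*$ is well defined. The share attained by Program (2) of [15] is $1/k^*$. The next lemma describes all stable exchanges. The first step of its proof is the argument of [15, Lemmas 1 and 2].

**Lemma 1.** *An exchange with winner set $W$ is $\beta$-core-stable if and only if $W$ is a transversal and $|W|\le\beta k^*$. Moreover, every nonempty set is the winner set of some exchange.*

*Proof.* In a blocking deviation by $S$, all members are winners. Their common accuracy is at most $m(S)$ and at least the accuracy of every outsider. Hence $S$ is a candidate and all firms in $S^+$ are winners, so each member receives at most $1/|S^+|$. Conversely, by continuity, a candidate can scale its members' bundles so that each has accuracy exactly $m(S)$. Each member then receives $1/|S^+|$.

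Therefore $S$ $\beta$-blocks exactly when it is a candidate and either $S\cap W=\emptyset$ or $|W|>\beta|S^+|$. This proves the first statement.

For the second, let $v=\min_{i\in W}p_i(N)>0$. Give each $i\in W$ a bundle $t_i\mathbf 1$ with accuracy $v$, and give the other firms nothing. ∎

For every candidate $S$, the set $S^+$ is a transversal. Indeed, if a nonempty set $T$ is disjoint from $S^+$, then any $j\in T$ and $i\in S$ satisfy
$$m(T)\le p_j(N\setminus S)<m(S)\le p_i(N\setminus T),$$
so $T$ is not a candidate. A winner set of the form $S^+$ is stable only if $|S^+|=k^*$, which makes it hard to find. We will search among other transversals, using the following test.

**Lemma 2.** *Start with $R=N\setminus W$. While $R$ is nonempty and is not a candidate, delete a firm $i\in R$ minimizing $p_i(R)$. Then $W$ is a transversal if and only if $R$ becomes empty.*

*Proof.* If the process stops at a nonempty set, that set is a candidate disjoint from $W$. Conversely, suppose that $R$ contains a candidate $S$ but is not itself a candidate. Choose $j\notin R$ with $p_j(N\setminus R)>m(R)$. Every $i\in S$ satisfies
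$$p_i(R)\ge m(S)\ge p_j(N\setminus S)\ge p_j(N\setminus R)>m(R).$$
So no member of $S$ is ever deleted. ∎

**Layers.** Put $C_1=N$. Given a nonempty $C_s$, let $C_{s+1}$ be the union of all nonempty sets of level greater than $m(C_s)$. By monotonicity, $C_{s+1}$ is empty or has level greater than $m(C_s)$. We obtain a chain
$$N=C_1\supsetneq C_2\supsetneq\dots\supsetneq C_r\supsetneq C_{r+1}=\emptyset,$$
whose nonempty members we call *layers*. If $C$ is a layer and $C'$ is its successor in the chain, then
$$m(U)\ge m(C)\ \Rightarrow\ U\subseteq C,\qquad m(U)>m(C)\ \Rightarrow\ U\subseteq C'. \tag{1}$$

We can compute $C'$ from $C$ by repeatedly deleting a firm whose accuracy within the current set is at most $m(C)$. The last layer has the maximum level among all nonempty sets. The same procedure finds a set of maximum level inside any prescribed nonempty set of firms.

Every layer $C$ is a transversal. A candidate disjoint from $C$ would have level at least $m(C)$, and so would lie inside $C$ by (1).

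## 3 Symmetric Linear Market

**Definition 3 (Linear market).** A market is *linear* if $P_i(\mathbf x_i)=\sum_j a_{ij}x_{ij}$ for nonnegative rational numbers $a_{ij}$. Diagonal entries are allowed. It is *symmetric* if $a_{ij}=a_{ji}$ for all $i,j$.

We write $a_i(U)=\sum_{j\in U}a_{ij}=p_i(U)$. In a linear market, the exchange in Lemma 1 is explicit, with $t_i=v/a_i(N)$. The test in Lemma 2 takes $O(n^2)$ arithmetic operations.

**Example 1 (A cycle).** Let $(a_{ij})$ be the adjacency matrix of a cycle, where $n\ge6$ is divisible by $3$. A candidate of level $0$ or $2$ has $S^+=N$. At level $1$, each firm outside $S^+$ is followed around the cycle by two members of $S$. Hence $k^*=2n/3$, which is attained by omitting every third firm. The peeling heuristic of [15] returns $n-1$ winners, so its output is blocked.

In contrast, any three consecutive firms form a transversal. If a coalition avoids them, the middle one has accuracy $2$, while the coalition has level at most $1$. So there is a stable exchange with only three winners.

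**Theorem 1.** *In a symmetric linear market, a core-stable exchange can be computed in strongly polynomial time.*

We construct a short list of sets and prove that it contains a transversal of size at most $k^*$. Lemma 2 lets us select the smallest transversal on the list, so the algorithm never needs to know $k^*$.

**A hidden majority game.** The next two lemmas hold in every linear market. For a real number $d$ and a set $U$, define the *margin* of firm $i$ by
$$
\varphi_i^d(U)=\begin{cases}a_i(U)-d,& i\in U,\\ d-a_i(N\setminus U),& i\notin U.\end{cases}
$$
Given weights $\pi\in\mathbb R^N_{\ge0}$, put
$$\Phi_d(U)=\sum_{i}\pi_i\varphi_i^d(U),\qquad c_d(w)=\sum_i\pi_i a_{iw}+\pi_w\big(a_w(N)-2d\big).$$

**Lemma 3.** *For all $d,\theta$ and $U\subseteq N$:*

*(a) $\Phi_d(N\setminus U)=-\Phi_d(U)$.*

*(b) $\Phi_d(U)=\Phi_\theta(U)+(d-\theta)\big(\pi(N\setminus U)-\pi(U)\big)$.*

*(c) $\Phi_d(U)=\Phi_d(\emptyset)+c_d(U)$.*

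*(d) If $S$ is a candidate of level $d$, then $\Phi_d(S)\ge0$. If equality holds, then $\operatorname{supp}\pi\subseteq S^+$.*

*Proof.* Parts (a) and (b) hold term by term. Part (c) follows from the identity
$$\varphi_i^d(U)=d-a_i(N)+a_i(U)+\mathbf 1[i\in U]\,\big(a_i(N)-2d\big).$$
For (d), every margin $\varphi_i^d(S)$ is nonnegative, and it is positive when $i\notin S^+$. ∎

**Lemma 4.** *Suppose that $\Phi_d(W)>0$ and $c_d(w)\ge0$ for all $w\notin W$. Then $W$ intersects every candidate of level $d$.*

*Proof.* If $T$ is disjoint from $W$, then $\Phi_d(N\setminus T)\ge\Phi_d(W)>0$ by Lemma 3(c). Thus $\Phi_d(T)<0$ by (a), and $T$ is not a candidate of level $d$ by (d). ∎

**Construction of the exchange.** Form a list consisting of the following sets.

1. One set of $\lfloor n/2\rfloor+1$ firms.

2. One set that takes $\lfloor|R|/2\rfloor+1$ firms from each connected component $R$ of the last layer. Here $i$ and $j$ are adjacent if $a_{ij}>0$.

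3. For each layer $C$ with successor $C'$, each $h\in C$, and each $\mu\in\{0,\dots,n\}$, define the score
$$\sigma(w)=a_w(C)+\mathbf 1[w\in C]\,a_w(N)+\mu a_{hw}.$$
Order the firms with $h$ first and the others by nonincreasing score. For every possible triple $(k_1,k_2,k_3)$, list the set formed by the first $k_1$ firms of $C'$, the first $k_2$ firms of $C\setminus C'$, and the first $k_3$ firms of $N\setminus C$.

Test each set using Lemma 2. Return an exchange whose winners form a smallest transversal on the list.

**Lemma 5.** *In a symmetric linear market, the list contains a transversal of size at most $k^*$.*

*Proof.* Choose a candidate $S$ minimizing $|S|$ and, subject to that, minimizing $|S^+|$. This choice gives
$$k^*\ge|S|,\qquad\text{and}\qquad k^*\ge|S|+1\ \text{ if } S^+\ne S. \tag{2}$$

**Case I ($|S|>n/2$).** The set in item 1 has size at most $|S|\le k^*$. Its complement has fewer than $|S|$ firms and therefore contains no candidate.

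In the remaining cases $|S|\le n/2$. Let $C$ be the last layer in the chain that satisfies $|S\cap C|\le|C|/2$. Let $C'$ be its successor and put $\lambda=m(C)$. Every $i\in C$ has $a_i(N)\ge a_i(C)\ge\lambda$.

**Case II ($a_i(N)=\lambda$ for all $i\in C$).** No subset of $C$ has level above $\lambda$. So $C'=\emptyset$, and every candidate has level at most $\lambda$. Let $W$ be the set in item 2.

Fix a component $R$ of $C$. Each $i\in R$ has $a_i(R)=a_i(N)=\lambda$. With $\pi=\mathbf 1_R$, symmetry gives $c_d(w)=2(\lambda-d)$ for $w\in R$, and $c_d(w)=0$ otherwise. Hence
$$\Phi_d(U)=(\lambda-d)\big(2|U\cap R|-|R|\big).$$

Let $T$ be any candidate, and let $d$ be its level. If $\Phi_d(T)>0$, then $|T\cap R|>|R|/2$. Otherwise $R\subseteq T^+$ by Lemma 3(d). Thus $T^+$ contains a strict majority of every component, which proves $|W|\le k^*$.

If $d<\lambda$, then $\Phi_d(T)\ge0$ gives $|T\cap R|\ge|R|/2$, so $T$ intersects $W$. If $d=\lambda$, then $T\subseteq C$ by (1), and $a_i(T)=a_i(N)$ for every $i\in T$. So $T$ is a union of components and again intersects $W$.

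**Case III ($a_i(N)>\lambda$ for some $i\in C$).** Since $C$ is a transversal, we can choose $h\in S\cap C$. Put
$$\mu=|C|-2|S\cap C|,\qquad \pi=\mathbf 1_C+\mu\mathbf 1_{\{h\}}.$$
Then $\mu\in\{0,\dots,n\}$ and $\pi(S)=\pi(N\setminus S)$. By Lemma 3(b) and (d), the number $\gamma=\Phi_d(S)$ is independent of $d$ and is nonnegative.

By symmetry, $\sum_{i\in C}a_{iw}=a_w(C)$. Therefore
$$c_d(w)=\sigma(w)-2d\,\mathbf 1[w\in C]\qquad(w\ne h). \tag{3}$$
Since $\sigma(w)\ge2\lambda$ on $C$, it follows that
$$c_d(w)\ge c_\lambda(w)\ge0\qquad(w\ne h,\ d\le\lambda). \tag{4}$$

We claim that there is a set $X\supseteq S$ with $|X|\le k^*$ and $\Phi_d(X)>0$ for all $d\le\lambda$. If $\gamma>0$, take $X=S$. If $\gamma=0$, then $C\subseteq S^+$ by Lemma 3(d). As $C\not\subseteq S$, (2) gives $k^*\ge|S|+1$. Moreover,
$$\Phi_\lambda(N)=\sum_{i\in C}\pi_i\big(a_i(N)-\lambda\big)>0=\Phi_\lambda(S).$$
So some $w\notin S$ has $c_\lambda(w)>0$. By (4), the set $X=S\cup\{w\}$ proves the claim.

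Let $W$ be the set in item 3 for these $C,h,\mu$ that has the same number of firms as $X$ in each of the three parts. Then $|W|=|X|\le k^*$. Both sets contain $h$, and the greedy choice gives $\sigma(W)\ge\sigma(X)$. Since $|W\cap C|=|X\cap C|$, (3) yields
$$\Phi_d(W)=\Phi_d(X)+\sigma(W)-\sigma(X)>0\qquad(d\le\lambda).$$
By (4) and Lemma 4, $W$ intersects every candidate of level at most $\lambda$.

Finally, suppose that a candidate $T$ of level greater than $\lambda$ avoids $W$. Then $T\subseteq C'$ by (1). So $C'$ is a layer, and our choice of $C$ gives $|S\cap C'|>|C'|/2$. Hence
$$|T|\le|C'|-|W\cap C'|\le|C'|-|S\cap C'|<|S\cap C'|\le|S|.$$
This contradicts the minimality of $|S|$. ∎

*Proof of Theorem 1.* Correctness follows from Lemmas 1, 2 and 5. The sets $C\setminus C'$ partition $N$, so there are $O(n)$ pairs $(C,k_2)$ and $O(n^5)$ listed sets. Constructing and testing them takes $O(n^7)$ arithmetic operations, all on numbers of polynomial size. ∎

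**Remark (Isolated firms).** Our standing assumption excludes zero rows, but Theorem 1 extends to them. If the matrix is zero, every exchange is stable. Otherwise, run the algorithm on the set $N'$ of firms with nonzero rows. A candidate of positive level lies in $N'$ and is a candidate there with the same $S^+$. A candidate $S$ of level zero has $S^+=N$, and $S\cap N'$ is a candidate in $N'$. The output is therefore a transversal of size at most $k^*$ in the original market. The first statement of Lemma 1 applies, since it uses only $P_i(\mathbf 0)=0$.

## 4 General Linear Market

Without symmetry, two steps of the preceding proof fail. Uniform weights on a layer need not make $\Phi_d$ monotone, and we repair this by using a stationary distribution. With nonuniform weights, however, a minority can contain many firms, so the final counting argument is lost. Replacing that argument costs a factor of two.

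**Theorem 2.** *In every linear market, a 2-core-stable exchange can be computed in polynomial time.*

**Stationary weights.** Let $K$ be a nonempty set of level $\lambda$. The matrix on $K$ with entries $a_{iw}-\mathbf 1[i=w]\,a_i(K)$ generates a finite continuous-time Markov chain. Take a stationary distribution $\pi$ of this chain, extended by zero outside $K$. It satisfies
$$\sum_i\pi_ia_{iw}=\pi_w a_w(K)\qquad(w\in K).$$
We call $\pi$ a *stationary weighting* of $K$. One can be found by linear programming. Since $a_w(N)\ge a_w(K)\ge\lambda$ on $K$, it gives
$$c_d(w)\ge0\qquad(w\in N,\ d\le\lambda). \tag{5}$$

**Growing a set of winners.** We would like the best coalition to hold at most half of the stationary weight. Whenever it holds more, that weight points us toward its members. The following procedure exploits this without knowing which situation applies.

Start with a set $Z$ of three firms. Put $B=Z$, and give every firm load $\ell_i=0$. While $B\ne N$, perform this round:

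1. Find a nonempty $K\subseteq N\setminus B$ of maximum level $\lambda$, and a stationary weighting $\pi$ of $K$. Record $(B,\lambda,\pi)$.
2. Replace $\ell$ by $\ell+t\pi$, where $t$ is as large as possible subject to $\ell\le\mathbf 1$.
3. Add to $B$ every firm whose load has reached $1$.

Each round enlarges $B$, so there are at most $n$ rounds.

**Lemma 6.** *Let $S$ be a candidate with $|S^+|=k^*$, and suppose that $Z\subseteq S^+$. Then either $n\le2k^*-3$, or some recorded triple satisfies*
$$\pi(S^+)\le\tfrac12\qquad\text{and}\qquad|B\cup S^+|\le2k^*-3.$$

*Proof.* Consider the start of the first round with $\pi(S^+)\le1/2$, or the end of the procedure if there is no such round. Each earlier round put more load on $S^+$ than on its complement. All loads are at most $1$, the firms in $Z$ have load $0$, and the firms in $B\setminus Z$ have load $1$. Consequently,
$$|B\setminus S^+|\le\ell(N\setminus S^+)\le\ell(S^+)\le k^*-3.$$
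This gives $|B\cup S^+|\le 2k^*-3$. If the procedure has ended, then $B=N$. ∎

**Imitating the best coalition.** It remains to match the unknown coalition in three linear statistics. The next lemma is a standard scaling argument, proved in Appendix A.

**Lemma 7.** *Given $E\subseteq N$ and $v_1,v_2,v_3\in\mathbb Q_{\ge0}^E$, one can compute in polynomial time a family $\mathcal Y$ of subsets of $E$ with the following property. For every $X\subseteq E$, some $Y\in\mathcal Y$ satisfies $|Y|\le|X|+3$ and $v_r(Y)\ge v_r(X)$ for $r=1,2,3$.*

*Proof of Theorem 2.* Begin a list with $N$ and all sets of size at most two. Run the procedure above for every three-element set $Z$. For each recorded triple $(B,\lambda,\pi)$ and each $h\in Z$, apply Lemma 7 to $E=N\setminus B$ with
$$v_1(w)=c_0(w),\qquad v_2(w)=c_\lambda(w),\qquad v_3(w)=a_{hw}.$$
These vectors are nonnegative by (5). Add all the sets $B\cup Y$, for $Y\in\mathcal Y$, to the list. Return an exchange whose winners form a smallest transversal on the list. There are polynomially many steps, and Appendix A bounds the sizes of the numbers.

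By Lemma 1, it suffices to find a listed transversal of size at most $2k^*$. Let $S$ be a candidate with $|S^+|=k^*$, and let $\theta$ be its level. If $k^*\le2$, then $S^+$ is such a transversal. If $n\le2k^*$, then $N$ is one.

Otherwise, choose $h\in S$ and a three-element set $Z\subseteq S^+$ containing $h$. Take the triple supplied by Lemma 6. Let $Y$ be the set that Lemma 7 supplies for $X=S\setminus B$, and put $W=B\cup Y$. Then
$$|W|\le|B\cup S|+3\le2k^*,$$
and
$$c_0(W)\ge c_0(S),\qquad c_\lambda(W)\ge c_\lambda(S),\qquad a_h(W)\ge a_h(S)\ge\theta. \tag{6}$$
Suppose that a candidate $T$ of level $d$ avoids $W$.

**Case I ($d>\lambda$).** We have $T\subseteq N\setminus B$, contradicting the maximality of $\lambda$.

**Case II ($d<\theta$).** The firm $h$ is outside $T$, and $a_h(N\setminus T)\ge a_h(W)\ge\theta>d$. So $T$ is not a candidate.

**Case III ($\theta\le d\le\lambda$).** Since $\pi(S^+)\le1/2$, the support of $\pi$ is not contained in $S^+$. Thus $\Phi_\theta(S)>0$ by Lemma 3(d). The vector $c_d$ is a convex combination of $c_0$ and $c_\lambda$. By (6) and Lemma 3(b) and (c),
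$$\Phi_d(W)\ge\Phi_d(S)=\Phi_\theta(S)+(d-\theta)\big(1-2\pi(S)\big)>0.$$
By (5) and Lemma 4, $W$ intersects $T$, a contradiction. ∎

Only comparisons between accuracies affect utilities. Theorems 1 and 2 therefore also hold for predictors $f(\sum_j a_{ij}x_{ij})$, where $f$ is any strictly increasing learning curve common to all firms.

## 5 Hardness

Our last theorem shows that the optimization and verification problems remain hard in the markets of Theorem 1. It also shows that simple nonlinearities make the search problem itself hard. The proof is in Appendix B.

**Theorem 3.** *Fix any constant $\beta\ge1$.*

*(a) In symmetric linear markets, it is NP-hard to approximate $k^*$ within a factor $\beta$. It is also coNP-hard to distinguish a core-stable exchange from one that is not $\beta$-core-stable.*

*(b) Finding a core-stable exchange is NP-hard when $P_i(\mathbf x_i)=\min\{1,\sum_j a_{ij}x_{ij}\}$ and $(a_{ij})$ is the adjacency matrix of an undirected graph.*

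*(c) Finding a $\beta$-core-stable exchange is NP-hard when all firms have the same Leontief predictor $P_i(\mathbf x_i)=\min_t\sum_{j\in G_t}x_{ij}$, where the groups $G_t\subseteq N$ are part of the input and may overlap.*

Part (b) shows that the common learning curve above cannot be allowed to be merely nondecreasing. We leave open whether an exactly stable exchange can be found in polynomial time in asymmetric linear markets.

## A Omitted Proofs in Section 4

*Proof of Lemma 7.* Include $E$ in $\mathcal Y$, which handles $X=E$. For every triple $(e_1,e_2,e_3)\in E^3$, define
$$F=\{w\in E: v_r(w)>v_r(e_r)\text{ for some }r\},\qquad E'=E\setminus\big(F\cup\{e_1,e_2,e_3\}\big).$$
For $w\in E'$, put $\hat v_r(w)=\lfloor n\,v_r(w)/v_r(e_r)\rfloor$, or $\hat v_r(w)=0$ if $v_r(e_r)=0$. These are integers between $0$ and $n$.

The *signature* of $D\subseteq E'$ is $(|D|,\hat v_1(D),\hat v_2(D),\hat v_3(D))$. There are $O(n^7)$ possible signatures. Dynamic programming over the elements of $E'$ finds one set $D$ for each attainable signature. Add each resulting set $F\cup D\cup\{e_1,e_2,e_3\}$ to $\mathcal Y$.

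Now let $X\ne E$, and choose $e_r$ to maximize $v_r$ on $E\setminus X$. Then $F\subseteq X$ and $X\setminus F\subseteq E'$. Let $D$ be the stored set with the same signature as $X\setminus F$, and let $Y=F\cup D\cup\{e_1,e_2,e_3\}$. We have $|Y|\le|X|+3$. Rounding loses at most $v_r(e_r)/n$ per element, so
$$v_r(D)\ge\frac{v_r(e_r)}n\,\hat v_r(X\setminus F)\ge v_r(X\setminus F)-v_r(e_r).$$
Since $e_r\notin F\cup D$, it follows that $v_r(Y)\ge v_r(X)$. ∎

**Sizes of the numbers.** Choose each stationary weighting as a basic feasible solution of its defining linear system. Its bit length is then polynomial in the input size, independently of the round.

For each round, pick a firm whose load reaches $1$ in that round. This firm has positive weight in that round and zero weight in all later rounds. The equations stating that these firms have final load $1$ form a nonsingular triangular system for the step lengths $t$. By Cramer's rule, the step lengths and all intermediate loads have polynomial bit length.

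## B Omitted Proofs in Section 5

A Set Cover instance consists of a nonempty universe $\Omega$ and a family $\mathcal F$ of subsets covering it. Let $\mathrm{OPT}$ be the minimum size of a cover. We use the following result [6]: for every constant $c>1$, given an instance and a positive integer $t$, it is NP-hard to distinguish $\mathrm{OPT}\le t$ from $\mathrm{OPT}>ct$.

*Proof of Theorem 3(a).* Create a firm $z$, a firm for each $F\in\mathcal F$, and a firm for each $e\in\Omega$. Put $\theta=|\Omega|+|\mathcal F|+1$. The nonzero entries of the symmetric matrix are
$$a_{zF}=\theta,\qquad a_{Fe}=1\ \ (e\in F),\qquad a_{ee}=\theta-|\{F:e\in F\}|.$$

Every nonempty set $S$ of firms has level at most $\theta$. If it contains an element $e$, this follows from $a_e(N)=\theta$. If it contains no element but contains some $F$, then $a_F(S)\le\theta$. The remaining set $\{z\}$ has level zero.

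Let $S$ be a candidate. An element outside $S$ that is not covered by $S\cap\mathcal F$ has accuracy $\theta$ in $N\setminus S$, and so belongs to $S^+$. Thus $S\cap\mathcal F$, together with one covering set for each element in $S^+$, covers $\Omega$. This gives $k^*\ge\mathrm{OPT}$.

Conversely, $z$ together with an optimal cover has level $\theta$, and leaves every outsider with accuracy below $\theta$. Therefore
$$\mathrm{OPT}\le k^*\le\mathrm{OPT}+1.$$
Take $c=2\lceil\beta\rceil+1$. If $\mathrm{OPT}\le t$, then $\beta k^*\le2\beta t<ct$. If $\mathrm{OPT}>ct$, then $k^*>ct$. This proves the first claim.

For the second claim, we may assume $ct<|\mathcal F|$, since otherwise $\mathrm{OPT}>ct$ is impossible. Choose any set $W$ of $ct$ firms that includes $z$ and two members of $\mathcal F$. It is a transversal, because $a_z(W)\ge2\theta$ exceeds the level of every candidate. By Lemma 1, an exchange with winner set $W$ is core-stable when $\mathrm{OPT}>ct$, and is not $\beta$-core-stable when $\mathrm{OPT}\le t$. ∎

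*Proof of Theorem 3(b).* We use the two auxiliary vertices from the reduction in [15, Appendix E], without their private leaves. Let $G$ be a graph with at least one edge, and let $\tau$ be the size of its minimum vertex cover. Form $H$ by adding a vertex $r$ adjacent to all vertices of $G$, and a vertex $b$ adjacent only to $r$. Consider the capped market on $H$.

A minimum vertex cover of $G$, together with $r$, has level $1$ and leaves all outsiders with accuracy $0$. Hence $k^*\le\tau+1$. The two endpoints of any edge of $H$ form a candidate, since they have the maximum possible accuracy.

By Lemma 1, the winners of a core-stable exchange therefore form a vertex cover of $H$ of size at most $\tau+1$. This cover contains $r$ or $b$, so its restriction to $G$ is a minimum vertex cover. ∎

*Proof of Theorem 3(c).* Given a Set Cover instance, let $N=\{z\}\cup\mathcal F$. The groups are $\{z\}$ and, for each $e\in\Omega$, the family $\{F:e\in F\}$. Call a set of firms *complete* if it contains $z$ and a cover of $\Omega$. Then $p_i(U)=1$ if $U$ is complete, and $p_i(U)=0$ otherwise.

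An optimal cover together with $z$ is a candidate with no tied outsiders, so $k^*\le\mathrm{OPT}+1$. If $W$ is not complete, then $N\setminus W$ is a candidate, since its outsiders all have accuracy zero. Hence every transversal is complete.

By Lemma 1, the winners of a $\beta$-core-stable exchange contain a cover of size at most $\beta(\mathrm{OPT}+1)\le2\beta\,\mathrm{OPT}$. Finding such a cover is NP-hard. ∎
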